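# A Universal Rohrs Counterexample for Continuous Adaptive Laws with Exact Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on robust adaptive control of single-input linear plants is proved. It concerns any finite-dimensional controller, with a continuous update law and a continuously differentiable control law, that asymptotically tracks all bounded references, from each of its states, for all plants near a given one. Suppose that an input lag or delay is added and made sufficiently fast, and that the closed-loop state keeps a uniform ultimate bound. It is shown that some bounded reference then makes the error burst infinitely often, to a level that does not shrink with the lag or delay. No disturbance is needed.

## I. Introduction

The counterexample of Rohrs *et al.* [1] showed that the adaptive laws of its day could be destabilized by unmodeled dynamics. Later modifications restore boundedness (see [2], [3], [4]). Projection alone gives global boundedness for a class of unmodeled dynamics when the plant is scalar [5], and for a range of delays when the state is measured [6]. The field also asks that small perturbations cause small errors [7]. This has been obtained in mean square [3], under persistent excitation [2], up to a residual level chosen by the designer [8], and with discontinuous control [9]. Otherwise the error may burst [10].

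The closest earlier work is that of Tsakalis [11], who bounded bursts from below for a wide class of parameter estimators, and of Åström [12], who explained the example in [1] through the dependence of the equilibrium gains on the input frequency. A related obstruction for output regulation under nonlinear perturbations appears in [13]. These results leave open whether a better adaptive law could combine exact tracking with an error that vanishes as linear unmodeled dynamics vanish.

In this paper, we show that no finite-dimensional controller can do so if its update law is continuous, its control law is $C^1$, the closed-loop state has a uniform ultimate bound, and it recovers exact tracking after a change of plant. The plant may have any order and relative degree. The controller need not contain an estimator, and it may inject probing signals. If it is smoother, the offending reference can have correspondingly many bounded derivatives. We also show that neither regularity nor recovery can simply be dropped.

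The difficulty is that a small, fixed, linear filter imitates a different plant only on special signals, which a controller might avoid. We prove that a controller which never bursts cannot avoid them, because the reference can then dictate the plant input exactly.

## II. The Problem Statement

The plant and the reference model are

$$\dot x=A_mx+b(\lambda v+p^Tx), \tag{1}$$

$$\dot x_m=A_mx_m+br,\qquad e=c^T(x-x_m). \tag{2}$$

Here $A_m\in\mathbb R^{n\times n}$ is Hurwitz, and $M(s)=c^T(sI-A_m)^{-1}b$ does not vanish on the imaginary axis. We identify the plant with the unknown pair $(\lambda,p)$, where $\lambda>0$. The scalar plant $\dot x=ax+v$ of [5] has $A_m=a_m$, $b=c=\lambda=1$ and $p=a-a_m$.

The unmodeled dynamics are

$$\dot x_\eta=A_\eta x_\eta+b_\eta u(t-\tau),\qquad v=c_\eta^Tx_\eta+d_\eta u(t-\tau), \tag{3}$$

with $A_\eta$ Hurwitz, $\tau\ge0$, and transfer function $G(s)$. Writing $\|\cdot\|$ for the induced $L^\infty$ gain, we measure their size by

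$$\mu(G)=\left\|\frac{G(s)-1}{s+1}\right\|.$$

Fast dynamics are small in this sense. If $G_0(0)=1$ and $G(s)=G_0(s/\omega_n)$, then

$$\|G\|=\|G_0\|,\qquad \mu(G)\le\frac2{\omega_n}\left\|\frac{G_0(s)-1}{s}\right\|. \tag{4}$$

Fix $\bar r>0$ and an integer $k\ge0$, and let $D=d/dt$. The class $\mathcal R_k$ consists of the references $r=r_1$ generated by

$$\dot r_i=-r_i+r_{i+1},\quad |r_i(0)|\le\bar r\quad(1\le i\le k),\qquad r_{k+1}=\nu, \tag{5}$$

where $\nu$ is piecewise continuous and $|\nu|\le\bar r$. Thus $\nu=(1+D)^kr$, and $|r^{(i)}|\le2^i\bar r$ for $i\le k$. In the basic case $k=0$, we have $r=\nu$.

A *controller of class $k$* is any finite-dimensional system

$$\dot\xi=f(\xi,x,r),\qquad u=g(\xi,x,r),\qquad f\in C^k,\quad g\in C^{k+1}. \tag{6}$$

Its state may contain gains, filters, covariances, oscillators and a copy of (2). Output feedback is a special case. Let $\Xi$ be a set of controller states that is forward invariant for all inputs, such as the set of states reachable from a designated initial value. It need not be closed.

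A *solution* is any solution of (1)–(3), (5) and (6) such that $\xi(0)\in\Xi$, $u$ is piecewise continuous on $[-\tau,0)$, and $(x(0),x_\eta(0))\in\mathcal X$. Here $\mathcal X$ is the reachable subspace of the cascade (1), (3). It contains the rest state, and is the whole space when the cascade is controllable. Uniqueness of solutions is not assumed.

**Definition 1.** The controller *tracks* the plant $(\lambda',p')$ if, with that plant and $v=u$, every bounded closed-loop trajectory with $r\in\mathcal R_k$, $\xi(0)\in\Xi$ and arbitrary $x(0),x_m(0)$ satisfies $e(t)\to0$.

Since $\xi(0)$ ranges over $\Xi$, tracking is recovered after any finite history. This is the usual conclusion of a global stability proof in model reference adaptive control [2], [3]. For example, the controller of [5], extended continuously outside its projection set, is of class $0$ and tracks every scalar plant with $|a|\le\bar a$.

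**Lemma 1.** *Let $w\in L^\infty(\mathbb R)$, and let $\dot y=A_my+bw$ and $c^Ty=0$ on $\mathbb R$. Then $w=0$ almost everywhere.*

*Proof.* The polynomial $m(s)=\det(sI-A_m)M(s)$ has no imaginary roots. In the sense of distributions, $m(D)w=\det(DI-A_m)\,c^Ty=0$. So $w$ is an exponential polynomial with no exponent on the imaginary axis. Being bounded on $\mathbb R$, it vanishes. ∎

## III. Choice of the Frequency

Fix the true plant $(\lambda,p)$ and a compact set $\Pi\subset(0,\infty)\times\mathbb R^n$ of plants. Let $X=(i\omega I-A_m)^{-1}b$. We call $(\lambda',p')$ an *alias* at the frequency $\omega$ if

$$\lambda G(i\omega)\,(1-p'^TX)=\lambda'(1-p^TX). \tag{7}$$

At this frequency, the true plant with its unmodeled dynamics has the same response from $u$ to $x$ as the alias has without them.

**Definition 2.** The unmodeled dynamics belong to $S_\eta(\rho,\beta,\varepsilon)$ if $\|G\|\le\beta$, $\mu(G)\le\varepsilon$, and at some $\omega\ge1/\varepsilon$ there is an alias $(\lambda',p')\in\Pi$ with

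$$|\lambda'-\lambda|+|(p'-p)^Tb|\ge\rho. \tag{8}$$

As an example, take a scalar plant with pole $a<0$ and known gain. Then (7) reads $G(i\omega)(i\omega-a')=i\omega-a$. For

$$G(s)=\frac{\omega_n^2}{s^2+2\zeta\omega_ns+\omega_n^2}, \tag{9}$$

its imaginary and real parts give

$$\omega^2=2\zeta|a|\omega_n,\qquad a'=a+4\zeta^2|a|+\frac{2\zeta a^2}{\omega_n}. \tag{10}$$

The distance $a'-a$ stays above $4\zeta^2|a|$ however large $\omega_n$ is. Similarly, every delay $e^{-\tau s}$ with $\tau>0$ has the alias $a'=-a$, at the positive root of $\omega\tau=2\arctan(|a|/\omega)$. This root tends to infinity as $\tau\to0$.

The next lemma treats plants of any order.

**Lemma 2.**

*(i) Suppose that, for some $\ell$ with $\ell^Tb=1$, the set $\Pi$ contains $(\lambda',p+\kappa\ell)$ for all $(\lambda',\kappa)$ near $(\lambda,0)$. Then there is $\rho>0$ with the following property. For all $\beta,\varepsilon>0$, the class $S_\eta(\rho,\beta,\varepsilon)$ contains every $G$ that is strictly proper or has $\tau>0$, provided $\|G\|\le\beta$ and $\mu(G)$ is sufficiently small.*

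*(ii) Suppose that $\Pi$ contains one plant $(\lambda,p')$ with $\rho=|(p'-p)^Tb|>0$. Then every class $S_\eta(\rho,2,\varepsilon)$ contains second-order dynamics with $\|G-1\|\le\varepsilon$.*

*Proof.* (i) Let $H=\ell^TX/(1-p^TX)=1/(i\omega)+O(\omega^{-2})$. Choose $\omega_0\ge1/\varepsilon$ so that $H$ is defined, $\operatorname{Im}H<0$ and $|H|\le1$ for $\omega\ge\omega_0$. For $p'=p+\kappa\ell$, equation (7) becomes

$$1/G(i\omega)=s_1-s_2H,\qquad s_1=\lambda/\lambda',\quad s_2=\lambda\kappa/\lambda'.$$

This determines real $s_1,s_2$, continuously in $\omega\ge\omega_0$, wherever $G(i\omega)\ne0$.

Choose $\delta\in(0,1/4)$ so that the square $|s_1-1|,|s_2|\le\delta$ corresponds to plants in $\Pi$. On its boundary, (8) holds with some $\rho>0$ independent of $\beta$ and $\varepsilon$. Since $|G(i\omega_0)-1|\le\mu(G)|1+i\omega_0|$, the curve $(s_1,s_2)$ starts inside the square when $\mu(G)$ is small.

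While the curve remains in the square, $|1/G(i\omega)-1|\le1/2$. This cannot hold for all large $\omega$, because $G(i\omega)-d_\eta e^{-i\omega\tau}\to0$ and either $d_\eta=0$ or $\tau>0$. Hence the curve reaches the boundary.

(ii) Equation (7) prescribes a value $G(i\omega)=1+O(1/\omega)$. This value is taken by

$$G(s)=1+\frac{\omega(g_1s+g_2\omega)}{(s+\omega)^2}$$

with real $g_1,g_2=O(1/\omega)$. Then $\mu(G)\le\|G-1\|=O(1/\omega)$, and it suffices to take $\omega$ large. ∎

## IV. Main Result

**Theorem 1.** *Let a controller of class $k$ track every plant in $\Pi$, and fix $\rho,\beta,L>0$. There exist $c_0,\varepsilon>0$ such that the following holds for the plant $(\lambda,p)$ and every $G\in S_\eta(\rho,\beta,\varepsilon)$. Every solution on an interval $[0,T]$ can be continued, with $r\in\mathcal R_k$, to a time $t>T$ at which*

$$|(\xi(t),x(t))|>L\qquad\text{or}\qquad|e(t)|>c_0. \tag{11}$$

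*Consequently, if all solutions from a given initial state extend to $[0,\infty)$ and satisfy*

$$\limsup_{t\to\infty}|(\xi(t),x(t))|<L, \tag{12}$$

*then one of them satisfies $\limsup_{t\to\infty}|e(t)|\ge c_0$.*

**Corollary 1.** *Let a controller of class $k$ track all plants near $(\lambda,p)$, or just those in Lemma 2(i). Let $G_0$ be any system (3) with $G_0(0)=1$ that is strictly proper or has $\tau>0$, and let $G(s)=G_0(s/\omega_n)$. Start the plant and the unmodeled dynamics at rest. Suppose that, with one $L$ for all large $\omega_n$, the solutions extend to $[0,\infty)$ and satisfy (12). Then*

$$\liminf_{\omega_n\to\infty}\ \sup\ \limsup_{t\to\infty}|e(t)|>0,$$

*where the supremum is over $r\in\mathcal R_k$ and the corresponding solutions.*

The reference need not be tailored to the controller. Call $\nu$ *random with full support* if its restrictions to the intervals $[i,i+1)$ are independent and identically distributed, and every $L^1$ neighborhood of an admissible restriction has positive probability.

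**Corollary 2.** *Under the hypotheses of the last assertion of Theorem 1, suppose also that $\tau=0$, $\Xi$ is closed and $f$ is locally Lipschitz. If $\nu$ is random with full support, then $\limsup_{t\to\infty}|e(t)|\ge c_0$ almost surely.*

*Proof of Theorem 1.* Let $z=(\xi,x,r_1,\dots,r_k)$, and define

$$\eta=\lambda(v-u),\qquad\boldsymbol\eta=(\eta,\dot\eta,\dots,\eta^{(k-1)}),\qquad W=\lambda g(\xi,x,r)+p^Tx-r.$$

Then

$$\dot z=F(z,\nu)+B\eta,\qquad D(x-x_m)=A_m(x-x_m)+b(W+\eta), \tag{13}$$

where $F\in C^k$ is the closed-loop vector field for $G=1$, and $B$ is constant. Wherever $\boldsymbol\eta$ exists, the chain rule gives

$$(1+D)^kW=S(z,\nu,\boldsymbol\eta). \tag{14}$$

The function $S$ is $C^1$ by (6), and it does not depend on $G$. No derivative of $\nu$ occurs, since $r$ is differentiated at most $k$ times. For $k=0$, the vector $\boldsymbol\eta$ is empty and $S=W$. Finally, put

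$$h(z)=S(z,0,0).$$

Suppose that the first assertion is false. For every $j\ge1$ there are then $G_j\in S_\eta(\rho,\beta,1/j)$ and a solution segment on $[0,T_j]$, all of whose continuations satisfy

$$|(\xi,x)|\le L,\qquad|e|\le1/j\qquad(t>T_j). \tag{15}$$

We derive a contradiction in four phases.

1. *Uniform bounds.* The effect of $G_j$ is small along all continuations.
2. *The limit set.* As $j\to\infty$, the visited states approach a set on which $S(z,\nu,0)$ and the rate of change of $h$ vanish for every $\nu$.
3. *Capture by a sinusoid.* Some reference makes $u$ and $x$ exact sinusoids at the alias frequency after a finite time.
4. *Tracking the alias.* The controller must then track the alias, which forces $h$ to vary at a rate excluded by Phase II.

Below, $C$ denotes constants independent of $j$ and of the continuation.

### A. Phase I: Uniform Bounds

By (15), $u$ and $x_\eta$ are bounded along each continuation. Peano's theorem, applied in steps when $\tau>0$, therefore extends every continuation to $[0,\infty)$ for any admissible $\nu$. Property (15) persists if the segment is replaced by a longer piece of one of its continuations. We call this *prolonging* the segment.

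Define $q$ by $\dot q=-q+\eta$ and $q(0)=0$.

**Proposition 1.** *After prolonging the segments, the following holds along every continuation for $t\ge T_j$. The derivatives of $u$ and $v$ of order less than $k$ are continuous, those of order $k$ are piecewise continuous, and*

$$|x_m|+|u^{(i)}|+|v^{(i)}|\le C,\qquad|q^{(i)}|\le C/j\qquad(0\le i\le k). \tag{16}$$

*In particular, $|\boldsymbol\eta|\le C/j$.*

*Proof.* The bound on $x_m$ holds once its initial transient has decayed. For the other bounds we use induction on $i$.

By the chain rule, $u^{(i)}$ is a fixed continuous function of $z,\nu,v,\dots,v^{(i-1)}$, and it involves $\nu$ only if $i=k$. This gives its regularity and its bound.

Prolong the segment by $\tau$. From then on, $v^{(i)}$ is the response of $G_j$ to $u^{(i)}$, which is at most $\beta C$, plus a free response. Likewise, $q^{(i)}$ is the response of $\lambda(G_j-1)/(s+1)$ to $u^{(i)}$, which is at most $\lambda C/j$, plus a free response. Both free responses are determined by the segment and tend to zero. Prolong the segment until they stay below $1/j$. This completes the induction.

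The last claim follows from $\eta=\dot q+q$. ∎

### B. Phase II: The Limit Set

Let $Z_j$ be the closure of the set of values $z(t)$, $t\ge T_j+j$, over all continuations of the $j$th segment. Let $Z$ be the set of limit points of sequences $z_j\in Z_j$. These sets lie in one compact set. Hence $Z$ is nonempty and compact, and

$$\sup_{z\in Z_j}\operatorname{dist}(z,Z)\to0. \tag{17}$$

**Proposition 2.** *For all $z\in Z$ and $|\nu|\le\bar r$,*

$$S(z,\nu,0)=0,\qquad\partial_\nu S(z,\nu,0)=0,\qquad\nabla h(z)\cdot F(z,\nu)=0. \tag{18}$$

*Proof.* Along a subsequence, take continuations $z_j(\cdot)$ and times $t_j\ge T_j+j$ with $z_j(t_j)\to z$. Continue each one after $t_j$ with the given constant $\nu$, and shift $t_j$ to $0$.

By (13), (15) and (16), the trajectories $z_j$ and $x_{m,j}$ are uniformly bounded and uniformly Lipschitz on $[-j,\infty)$. Pass to a subsequence on which they converge locally uniformly on $\mathbb R$, and on which $W_j+\eta_j$ converges weak-$*$ on bounded intervals to some $w\in L^\infty(\mathbb R)$. The limit has $e\equiv0$, so $w=0$ by (13) and Lemma 1.

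By (16), $\eta_j=\dot q_j+q_j$ tends to zero as a distribution. Therefore, for $t\ge0$, the limit trajectory satisfies

$$\dot z(t)=F(z(t),\nu),\qquad W=0,\qquad z(t)\in Z.$$

Applying $(1+D)^k$ to $W=0$ and letting $t\downarrow0$ gives the first identity in (18). The second follows because $\nu$ is arbitrary in $[-\bar r,\bar r]$. The first identity also shows that $h=0$ on $Z$. Thus $h(z(t))=0$ for $t\ge0$, and differentiation at $0$ gives the third. ∎

### C. Phase III: Capture by a Sinusoid

We first show that the reference can prescribe the signal $\lambda u+p^Tx$.

**Proposition 3.** *Let $j$ be large, and let $\sigma$ be piecewise continuous with $|\sigma|\le\bar r/2$. Any continuation given up to a time $t_0\ge T_j+j$ can be extended so that*

$$(1+D)^k(\lambda u+p^Tx)=\sigma\qquad(t>t_0). \tag{19}$$

*Along this extension, $\nu$ is a fixed continuous function of $(z,\boldsymbol\eta,\sigma)$.*

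*Proof.* Since $\lambda u+p^Tx=r+W$, equation (19) is

$$\nu+S(z,\nu,\boldsymbol\eta)=\sigma. \tag{20}$$

By (18), there is a compact neighborhood $\mathcal N$ of $Z\times\{0\}$, in the variables $(z,\boldsymbol\eta)$, on which $|S|\le\bar r/2$ and $|\partial_\nu S|\le1/2$ for all $|\nu|\le\bar r$. On $\mathcal N$, equation (20) has exactly one solution $\nu\in[-\bar r,\bar r]$, and this solution is continuous in $(z,\boldsymbol\eta,\sigma)$. Extend it continuously to all arguments, with values in $[-\bar r,\bar r]$, and use it as a feedback.

The vector $\boldsymbol\eta$ is a continuous function of $z$, of $x_\eta$ and, if $\tau>0$, of the already known values $u^{(i)}(t-\tau)$, $i<k$. Peano's theorem therefore gives a solution under this feedback. It is a continuation with admissible $\nu$, so it exists for all time. For large $j$ it stays in $\mathcal N$, by Proposition 1 and (17). Hence it satisfies (20). ∎

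Let $(\lambda',p')$ and $\omega\ge j$ be the alias and the frequency that Definition 2 provides for $G_j$. We suppress their index $j$. Put

$$U=\frac{1-p'^TX}{\lambda'},\qquad N=\lambda U+p^TX-1=\frac\lambda{\lambda'}-1+\Big(p-\frac\lambda{\lambda'}p'\Big)^TX. \tag{21}$$

Since $\Pi$ is compact, there is $\alpha>0$, independent of $j$, with $\alpha|1+N|\le\bar r/4$. Let $R=\alpha/(1+i\omega)^k$. Define the sinusoids $r^*,x^*,u^*,v^*$ as the real parts of $Re^{i\omega t}$ multiplied by $1$, $X$, $U$ and $G_j(i\omega)U$, respectively. By (7),

$$\dot x^*=A_mx^*+br^*,\qquad\lambda v^*+p^Tx^*=r^*=\lambda'u^*+p'^Tx^*. \tag{22}$$

The corresponding right-hand side of (19) is

$$\sigma^*=\alpha\operatorname{Re}\big((1+N)e^{i\omega t}\big),\qquad|\sigma^*|\le\bar r/4.$$

**Proposition 4.** *For each large $j$, there is a continuation obtained from Proposition 3 on which $(x,u,v,\sigma)=(x^*,u^*,v^*,\sigma^*)$ from some time on.*

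*Proof.* Apply Proposition 3 with $\sigma=\sigma^*$. Let a tilde denote the difference from the sinusoidal solution, including the steady state $x_\eta^*$ of (3). By (19), $\lambda\tilde u+p^T\tilde x\to0$. Moreover,

$$\dot{\tilde x}=A_m\tilde x+b(\lambda\tilde u+p^T\tilde x)+\lambda b(\tilde v-\tilde u).$$

It follows that

$$\limsup_{t\to\infty}|\tilde u|\le\big\|(s+1)p^T(sI-A_m)^{-1}b\big\|\,\mu(G_j)\,\limsup_{t\to\infty}|\tilde u|.$$

Since $\tilde u$ is bounded, $\tilde u\to0$ when $j$ is large. Then $\tilde x$ and $\tilde x_\eta$ also tend to zero. So do the derivatives $\tilde u^{(i)}$, $i<k$, by interpolation with the bound on $\tilde u^{(k)}$ for this fixed $j$.

It remains to remove the difference in finite time. The vector

$$y(t)=\big(\tilde x(t+\tau),\tilde x_\eta(t+\tau),\tilde u(t),\dots,\tilde u^{(k-1)}(t)\big)$$

is determined by the history up to time $t$. It obeys a linear time-invariant equation, without delay, whose input is $\tilde u^{(k)}$. For large $j$, $i\omega$ is not an eigenvalue of the cascade (1), (3), so $(x^*,x_\eta^*)$ lies in $\mathcal X$. Thus $y$ lies in $\mathcal X\times\mathbb R^k$. The equation is controllable on this space, because adding integrators at the input preserves controllability.

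Consequently a continuous input of size $O(|y(t_0)|)$ on $[t_0,t_0+1]$ steers $y$ to zero, and the zero input keeps it there. The constant may depend on $j$, which is fixed here. Let $\hat\sigma$ be the left-hand side of (19) computed from this steered linear trajectory. It is piecewise continuous, and it equals $\sigma^*$ for $t>t_0+1+\tau$.

For $t>t_0$, the difference $\hat\sigma-\sigma^*$ is linear in $y(t)$, $y(t-\tau)$ and the steering input. It therefore tends to zero uniformly as $t_0\to\infty$. Choose $t_0$ so that $|\hat\sigma|\le\bar r/2$, and apply Proposition 3 with $\hat\sigma$ from $t_0$ on. The linear equations (1), (3) and (19) determine $u$ uniquely from its past. The resulting continuation is therefore the steered trajectory. ∎

### D. Phase IV: Tracking the Alias

**Proposition 5.** *As $j\to\infty$, $N\to0$ and $\omega\operatorname{Im}N\to0$.*

*Proof.* Fix a large $j$. By (22), the continuation of Proposition 4 eventually satisfies

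$$\dot x=A_mx+b(\lambda'u+p'^Tx).$$

From that time on, it is a bounded trajectory of the controller in closed loop with the plant $(\lambda',p')\in\Pi$ and no unmodeled dynamics. Its controller state lies in $\Xi$. By Definition 1, $e\to0$.

Shift this trajectory by increasing multiples of $2\pi/\omega$. The signals $z$ and $x_m$ are bounded and Lipschitz, while $\eta$ and $\sigma$ are eventually periodic. By Proposition 3, $\nu$ converges whenever $z$ does. A subsequence thus converges locally uniformly to a trajectory on $\mathbb R$ that satisfies (13) and (20), with

$$x=x^*,\qquad\sigma=\sigma^*,\qquad e\equiv0,\qquad z(t)\in Z_j.$$

Lemma 1, applied with $w=r^*-r$, gives $r=r^*$. Hence $\nu=\alpha\cos\omega t$, and (20)–(22) yield

$$S(z(t),\alpha\cos\omega t,\boldsymbol\eta(t))=\alpha\operatorname{Re}(Ne^{i\omega t}),\qquad\eta(t)=-\operatorname{Re}(NRe^{i\omega t}). \tag{23}$$

Now let $j\to\infty$. All the following estimates are uniform in $t$. The left-hand side of the first equation in (23) tends to zero, by (17), (18) and $|\boldsymbol\eta|\le C/j$. So $N\to0$.

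The second equation gives $|\eta^{(i)}|\le\alpha|N|\omega^{i-k}$. Therefore

$$\eta=o(1),\qquad\boldsymbol\eta=o(1/\omega). \tag{24}$$

By (17), (24) and the third identity in (18),

$$\frac d{dt}h(z(t))=\nabla h\cdot\big(F(z,\nu)+B\eta\big)=o(1). \tag{25}$$

At the times $t_\pm=\pm\pi/(2\omega)$ we have $\nu=0$. Since $S$ is $C^1$, equations (23) and (24) give

$$h(z(t_\pm))=\mp\alpha\operatorname{Im}N+o(1/\omega).$$

By (25), these two values differ by $o(1/\omega)$. Hence $\omega\operatorname{Im}N\to0$. ∎

Substitute $X=b/(i\omega)+O(\omega^{-2})$ into (21). The limit $N\to0$ gives $\lambda'\to\lambda$. The limit $\omega\operatorname{Im}N\to0$ then gives $(p'-p)^Tb\to0$. This contradicts (8), and proves the first assertion of Theorem 1.

For the second assertion, alternately continue a solution for one unit of time and apply the first assertion. The resulting solution satisfies (11) at arbitrarily large times. By (12), only the alternative $|e|>c_0$ can eventually occur. ∎

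### E. Proofs of the Corollaries

Corollary 1 follows from (4), Lemma 2(i) and Theorem 1.

For Corollary 2, note that (12) makes every solution from the given initial state remain eventually in one compact set $\mathcal K$ of admissible initial states. For each point of $\mathcal K$, Theorem 1 supplies an input $\nu$ that produces (11). The inequalities in (11) are strict. By Gronwall's inequality, they also hold for nearby states and $L^1$-nearby inputs.

A finite cover of $\mathcal K$ therefore gives an integer $T$ and a number $\pi_0>0$ with the following property. Whenever the state is in $\mathcal K$ at time $iT$, the conditional probability that (11) occurs during $(iT,(i+1)T]$ is at least $\pi_0$. By the conditional Borel–Cantelli lemma, (11) almost surely occurs at arbitrarily large times. Then (12) completes the proof. ∎

## V. Role of the Hypotheses

The two controllers below escape the conclusion of Theorem 1, each by giving up one hypothesis. Both are for the scalar plant $\dot x=ax+v$, $|a|\le\bar a$.

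The first is a discontinuous law of the variable structure type studied in [9]:

$$u=r-(\bar a+|a_m|)\,|x|\operatorname{sgn}e,\qquad\operatorname{sgn}0\in[-1,1]. \tag{26}$$

The second is smooth, but it accepts data only when they are more informative than those already stored. This idea is borrowed from concurrent learning [14] and sequential experiment design [15]. Let $\psi\in C^\infty$ vanish on $(-\infty,0]$ and be positive elsewhere. Let $\chi\in C^\infty$ be $1$-Lipschitz, equal to the identity on $[-\bar a,\bar a]$, and bounded in modulus by $\bar a+1$. Set

$$\begin{aligned}
&\dot\phi=-\phi+x,\qquad\dot u_f=-u_f+u,\qquad y=x-\phi-u_f,\\
&\gamma=\psi(\phi^2-2P),\qquad\dot P=\gamma(\phi^2-P),\qquad\dot Q=\gamma(\phi y-Q),\\
&\dot\theta=Q-P\theta-(\theta-\chi(\theta)),\\
&u=r+(a_m-\chi(\theta))x_m-(\bar a+2)e.
\end{aligned} \tag{27}$$

**Proposition 6.** *Start the whole loop at rest, with either (26) or (27), and let $|r|\le\bar r$. For all sufficiently small $\mu(G)$, the plant and controller states are bounded uniformly in $G$ and $r$, and $\limsup_{t\to\infty}|e|\le C\mu(G)\bar r$.*

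In particular, both controllers track exactly from rest when $G=1$. Theorem 1 and Lemma 2(ii) show that (27) cannot also recover tracking from every state it can reach.

*Proof.* Let $\dot q=-q+v-u$ with $q(0)=0$. On any interval $[0,T]$, we have $\|q\|_\infty\le\mu(G)\|u\|_\infty$.

For (26), put $\hat e=e-q$. Whenever $|\hat e|>|q|$, the signs of $e$ and $\hat e$ agree, so

$$D|\hat e|\le a_m|\hat e|+|1+a_m|\,|q|.$$

Thus $\|e\|_\infty\le C\|q\|_\infty$. For (27),

$$\dot e=(a-\bar a-2)e+(a-\chi(\theta))x_m+(1+D)q. \tag{28}$$

In both cases $\|u\|_\infty\le C(\bar r+\|q\|_\infty)$. Hence $\|q\|_\infty\le C\mu(G)\bar r$ for small $\mu(G)$. This proves the state bounds and settles (26).

For (27), differentiation shows that $y=a\phi+q$. Therefore $P$ and $Q-aP$ are the integrals of $\phi^2$ and $\phi q$ against one positive measure of mass at most one. By the Cauchy–Schwarz inequality,

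$$|Q-aP|\le\sqrt P\,\|q\|_\infty.$$

If $P\equiv0$, then $\phi\equiv0$ and $\theta\equiv0$, and we set $\theta_\infty=0$. Otherwise $\dot P\ge\gamma P$ gives $P\to P_\infty>0$ and $\int\gamma<\infty$. Then $Q$ converges. Since $\theta-\chi(\theta)$ is nondecreasing, $\theta$ converges too, to some $\theta_\infty$. Since this function vanishes at $a$, the equilibrium equation gives $|\theta_\infty-a|\le\|q\|_\infty/\sqrt{P_\infty}$. Barbalat's lemma gives $\gamma\to0$, so $\limsup\phi^2\le2P_\infty$.

In either case, $\tilde a=a-\chi(\theta_\infty)$ satisfies $\limsup|\tilde a\phi|\le\sqrt2\,\|q\|_\infty$. Substituting $x_m=(1+D)\phi-e$ into (28) gives

$$\dot e=(\chi(\theta_\infty)-\bar a-2)e+(1+D)(\tilde a\phi+q)+o(1).$$

The coefficient of $e$ lies in $[-2\bar a-3,-1]$, so $\limsup|e|\le C\|q\|_\infty$. ∎

## VI. Numerical Example

The constant $c_0$ in Theorem 1 depends on the controller, and the proof does not compute it. We now evaluate a burst in closed form for the Rohrs plant with the controller of [5]:

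$$\dot x=-x+2v,\qquad\dot x_m=-3x_m+3r,$$

$$u=\theta x+1.5r,\qquad\dot\theta=\gamma\operatorname{Proj}(\theta,-xe).$$

The projection keeps $|\theta|\le16.7$ and is inactive for $|\theta|\le15$. We take a constant gain $0<\gamma\le1$, and the dynamics (9) with $\zeta=15/\sqrt{229}\approx0.9912$.

The value used in [1] is $\omega_n=\sqrt{229}$. By the Routh test, the gain $-16.7$ is stabilizing for this and every larger $\omega_n$, as [5] requires. By (10), the alias at $\omega=\sqrt{2\zeta\omega_n}$ is the unstable plant $2/(s-a')$. Its pole and its matching gain are

$$a'=\frac{671}{229}+\frac{2\zeta}{\omega_n},\qquad\theta'=-\frac{3+a'}2.$$

As $\omega_n\to\infty$, $\theta'$ tends to $-679/229\approx-2.965$, whereas the matching gain of the true plant is $-1$.

*Detuning.* Choose $r=(\delta\sin\omega t-\theta x)/1.5$, so that $u=\delta\sin\omega t$. The plant is stable, so all signals are bounded and $r$ is eventually $O(\delta)$. The error obeys

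$$\dot e=-3e+2(\theta-\theta')x+d(t),$$

where $d$ decays exponentially. The function $V=e^2/2+(\theta-\theta')^2/\gamma$ satisfies $\dot V\le-3e^2+ed$. Hence $V$ converges, and Barbalat's lemma gives $e\to0$ and $\dot e\to0$. Since $x$ tends to a nonzero sinusoid, $\theta\to\theta'$. This holds however small $\delta>0$ is.

*Burst.* Now apply $r=1$ for one second. As $\omega_n\to\infty$, $\delta\to0$ and the detuning stage lengthens, the response tends to the solution of

$$\dot x=(2\theta-1)x+3,\qquad x(0)=x_m(0)=0,\qquad\theta(0)=-679/229.$$

While $\theta\le-1$, we have $0\le x\le x_m\le1$, and so $0\le\dot\theta=\gamma x(x_m-x)\le1/4$. Thus $\theta\le-2.715$ and $x\le3/6.43<0.467$ on $[0,1]$. Since $x_m(1)>0.950$,

$$|e(1)|>0.48.$$

The two stages can be alternated indefinitely with a bounded reference. For all sufficiently large $\omega_n$, the error therefore exceeds 48% of the step command infinitely often. With $G=1$, it tends to zero for every bounded reference.

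## VII. Summary

A counterexample of Rohrs type has been constructed for every finite-dimensional adaptive controller that has a continuous update law and a $C^1$ control law, and that tracks a neighborhood of plants from each of its states. As any lag or delay is made fast, such a controller either has no uniform ultimate bound or bursts to a level that does not vanish. When the input gain is known, the same conclusion holds for the classes of unmodeled dynamics computed in Section III. The bursts may be rare, so the result is consistent with the known mean-square bounds. Discontinuous update laws, nondifferentiable control laws, and sampled-data or infinite-dimensional controllers are not covered.
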